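# A Nearly Quadratic Even Factor Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even factors in odd-cycle-symmetric digraphs generalize matchings and path-matchings. With matroid constraints, they also generalize matroid intersection. For $n$ vertices, the best published combinatorial bound for a maximum even factor is $\mathrm O(n^3\log n)$, due to Babenko (2010). Harvey (2009) solved the path-matching problem in matrix multiplication time.

We give a Las Vegas algorithm that finds a maximum even factor in an odd-cycle-symmetric digraph in $n^2\log^{\mathrm O(1)}n$ expected time. This is nearly linear in the size of a dense input. The same bound holds for independent even factors, apart from $\mathrm O(n^2\log n)$ calls to matroid rank oracles. For odd-cycle-symmetric integer weights at most $W$, we obtain a maximum weight even factor and an integral optimal dual solution in $Wn^2\log^{\mathrm O(1)}n$ expected time. The main ingredient is an alternating tree whose union with the current even factor never contains an odd cycle. It accepts arcs in any order, which lets us combine it with the sampling method of Li, Li, and Zhang (2026).

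## 1 Introduction

Cunningham and Geelen [4] introduced path-matchings to treat matching and matroid intersection together, and later extended them to even factors [5]. The maximum even factor problem is NP-hard in general, but tractable in odd-cycle-symmetric digraphs. Much of the subsequent work asks how closely its algorithms can follow those for matching.

Let $n$ and $m$ be the numbers of vertices and arcs. Pap [12] extended Edmonds' blossom algorithm [6] to even factors, with running time $\mathrm O(n^4)$. Babenko [1] improved this to $\mathrm O(n^3\log n)$. Harvey [7] gave a randomized algebraic algorithm for path-matchings, also with linear matroids, that runs in $\mathrm O(n^\omega)$ time, where $\omega$ is the exponent of matrix multiplication.

For the weighted problem, Takazawa [15] designed a primal-dual algorithm based on the linear program of Király and Makai [9]. His report states a bound of $\mathrm O(n^2m)$, and the journal version states $\mathrm O(n^3m)$. Iwata and Takazawa [8] solved the independent even factor problem, which has two matroid constraints, in $\mathrm O(n^4\gamma)$ time, where $\gamma$ is the cost of an independence test. Takazawa [16] solved its weighted version in $\mathrm O(n^3\gamma+n^3m)$ time.

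Matching algorithms have recently become much faster. Li, Li, and Zhang [10] obtained $n^{2+o(1)}$ time, and a preprint of OpenAI [11] gives $(n+m)^{1+o(1)}$ time. These algorithms do not cover even factors. One obstacle is that an alternating path can close an odd cycle together with pieces of the current even factor. Pap's algorithm handles this by changing the even factor before it shrinks the cycle. The search must then be restarted or, as in [1], repaired.

In this paper, we remove this obstacle. Our search keeps the even factor fixed until it augments. It accepts arcs in any order, needs only $\mathrm O(n)$ of them, and provides a dual bound after each one. With this search we prove the following results for odd-cycle-symmetric digraphs, where $\tilde{\mathrm O}$ hides powers of $\log n$.

- A maximum independent even factor can be found with $\mathrm O(n^2\log n)$ rank queries and $\tilde{\mathrm O}(n^2)$ additional expected time (Theorem 5.4). In particular, maximum even factors and maximum path-matchings without matroid constraints take $\tilde{\mathrm O}(n^2)$ expected time.
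- For odd-cycle-symmetric integer weights at most $W$, and without matroid constraints, a maximum weight even factor and an integral optimal dual solution take $\tilde{\mathrm O}(Wn^2)$ expected time (Theorem 6.1).

The search, given in Section 3, is the main new contribution. The rule for choosing arcs in Section 4 is adapted from [10]. Its random reweighting, its supermartingale analysis, the separate treatment of large blossoms, and the sampling of cut edges in expanders all come from that paper. We implement the sampling with the data structure of [2]. This replaces the factor $n^{o(1)}$ by a polylogarithmic one, also for ordinary matching. Section 6 uses the primal-dual scheme of [15].

## 2 The Independent Even Factor Problem

The input digraph $G=(V,A)$ has no loops or parallel arcs, and $n\ge2$. Paths and cycles are directed and simple. An *even factor* is an arc set formed by vertex-disjoint paths and cycles of even length. For an arc set $M$, let $\partial^+M$ and $\partial^-M$ be its sets of tails and heads. Let $A[U]$ be the set of arcs with both ends in $U$. An even factor has at most $|U|-1$ arcs in $A[U]$ when $|U|$ is odd.

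An arc $e$ is *symmetric* if its reverse $\bar e$ is present. We call the cycle $\{e,\bar e\}$ a *digon*. A digraph is *odd-cycle-symmetric* if its odd cycles use only symmetric arcs. We assume this of $G$.

Two matroids on $V$ are given by rank functions $\rho^+$ and $\rho^-$. An even factor $M$ is *independent* if $\partial^+M$ and $\partial^-M$ are independent in the respective matroids. Let $\nu$ be the maximum size of an independent even factor. Free matroids give the ordinary even factor problem. Path-matchings between terminal sets $T_1$ and $T_2$ arise by directing edges out of $T_1$, into $T_2$, and both ways elsewhere [5, 8].

To *shrink* an odd cycle $C$ is to identify its vertices into a *pseudo-vertex* and delete the resulting loops. The other arcs keep their identities, so "symmetric" and $\bar e$ always refer to the original arcs. The set of original vertices in a pseudo-vertex is a *blossom*.

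**Lemma 2.1** (Pap [12]). *Let $D'$ arise from an odd-cycle-symmetric digraph $D$ by shrinking an odd cycle $C$. Then $D'$ is odd-cycle-symmetric.*

*Let $N$ be an even factor in $D'$. Let $a\in V(C)$ be the head of its arc entering $V(C)$, and let $b\in V(C)$ be the tail of its arc leaving $V(C)$. If either arc is absent, choose the corresponding vertex arbitrarily. Then $N$ extends to an even factor in $D$ by $|C|-1$ arcs of $C\cup\bar C$, whose heads are $V(C)-a$ and whose tails are $V(C)-b$.*

*Proof.* One of $C$ and $\bar C$ contains an even path from $a$ to $b$, of length zero if $a=b$. Digons cover the remaining vertices of $C$. Inserting such a path into a cycle through the pseudo-vertex preserves its parity. Both assertions follow. □

We also use a standard exchange property [14, Chapter 39]. For an independent set $I$ spanning $u\notin I$, write $C(u)$ for the fundamental circuit.

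**Lemma 2.2.** *Let $u_1,\dots,u_k\notin I$ be spanned by $I$, and let $w_i\in C(u_i)\cap I$. Suppose that $w_j\notin C(u_i)$ for all $j<i$, or that this holds for all $j>i$. Then replacing $w_1,\dots,w_k$ by $u_1,\dots,u_k$ gives an independent set with the same span as $I$.*

## 3 An Alternating Tree without Odd Cycles

Fix an independent even factor $M$, and put $I^\pm=\partial^\pm M$. Replace every cycle of $M$ that consists of symmetric arcs by digons on the same vertices. This does not change $I^\pm$.

We form a digraph $\hat G\supseteq G$ and an even factor $\hat M\supseteq M$. Add a source $s$, a sink $t$, and the following vertices and arcs.

- For each $u\notin I^+$, add a vertex $u^\circ$ and put $uu^\circ$ in $\hat M$. If $I^++u$ is independent, add the arc $su^\circ$. Otherwise add $wu^\circ$ for each $w\in C^+(u)-u$.
- For each $v\notin I^-$, add a vertex $v^\bullet$ and put $v^\bullet v$ in $\hat M$. If $I^-+v$ is independent, add the arc $v^\bullet t$. Otherwise add $v^\bullet w$ for each $w\in C^-(v)-v$.

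Here $C^\pm$ denotes the fundamental circuit with respect to $I^\pm$. The added arcs outside $\hat M$ are generated only when needed. No added vertex lies on a cycle, so $\hat G$ is odd-cycle-symmetric. Every vertex of $V$ has one entering and one leaving arc in $\hat M$.

### 3.1 Labels

The search works in a digraph obtained from $\hat G$ by shrinking odd cycles. We write $\hat M$ also for its image there. A current vertex may carry the label *even*, the label *odd*, both, or neither. Let $h(v)$ be its number of labels. We call $v$ *single* if $h(v)=1$ and *double* if $h(v)=2$. Let $E$ and $O$ be the sets of even and odd single vertices.

We maintain an arc set $F$ disjoint from $\hat M$, and put $H=\hat M\cup F$. Let $J$ be the digraph of the symmetric arcs of $H$ between single vertices. An arc of $\hat M$ is *pending* if its head is odd and its tail is not even. The following conditions hold between operations.

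**(I1)** At most one arc of $\hat M$ enters each vertex, and at most one leaves it. The set $F$ consists of one arc entering each odd vertex, and the tail of this arc is even. Each even vertex other than $s$ has a leaving arc in $\hat M$ whose head is odd. These arcs join each label to its parent in a tree rooted at the even label of $s$.

**(I2)** No symmetric arc is pending, and $h(u)\ge h(v)$ for every symmetric arc $uv\in H$.

**(I3)** Every cycle of $J$ is a digon.

**(I4)** There is no odd cycle of $H$ on the double vertices.

Every pseudo-vertex will be even. In particular, unlabeled vertices and vertices of $O$ are never pseudo-vertices.

**Proposition 3.1.** *Under (I1)–(I4), every arc of $J$ joins $E$ and $O$, every strong component of $J$ is a vertex or a digon, and $H$ has no odd cycle.*

*Proof.* An arc of $H$ that is not pending has an even tail exactly when it has an odd head. This gives the first assertion.

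A vertex of $E$ has at most one entering arc in $H$, and a vertex of $O$ has at most one leaving arc. Hence the digons of $J$ are disjoint, and (I3) gives the second assertion.

An odd cycle of $H$ would consist of symmetric arcs, so $h$ would be constant on it by (I2). The value $0$ is impossible because the cycle would lie in $M$. The value $1$ is impossible because $J$ is bipartite. The value $2$ is excluded by (I4). □

For a single vertex $v$, let $\operatorname{Anc}(v)$ be the set of vertices that reach $v$ in $J$, including $v$.

**Definition 3.2.** The *stem* of $a_0\in E$ is the maximal sequence $a_0,x_1,a_1,x_2,\dots$ built as follows. If $a_{i-1}$ lies on a digon of $J$, let $x_i\in O$ be its other vertex. Exactly two arcs of $H$ enter $x_i$, and one belongs to this digon. If the other is in $J$, let $a_i$ be its tail. The last vertex of the sequence is the *top* of the stem.

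A stem follows arcs of $J$ backward and never follows an arc directly by its reverse. By (I3), it repeats no vertex. The definition also gives three facts that we use below:

- A stem is a union of strong components of $J$.
- Its top reaches all its vertices in $J$.
- An arc of $J$ can enter it from outside only at its top.

### 3.2 Operations

Two procedures restore the conditions after a vertex receives a label.

**Promote$(v)$.** This is called when a single vertex $v$ receives its second label. Take $J$, $E$, and $O$ as they were before that label was given. Search backward from $v$ in $J$. When a vertex $a$ is first reached, through an arc $e=ab$, make it double as follows.

- If $a\in O$, then $e\in\hat M$ and $b$ is now odd. Label $a$ even.
- If $a\in E$, then $b$ is now even. Add $\bar e$ to $F$ and label $a$ odd.

In the second case $\bar e$ was not in $H$, since its tail was even and its head was not odd.

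**Extend$(v)$.** This is called when an unlabeled vertex $v$ receives a label. Let $v=v_1,v_2,\dots,v_k$ be the maximal sequence of distinct, previously unlabeled vertices such that each $v_{i+1}v_i$ is a symmetric arc of $\hat M$. Label these vertices alternately. Whenever $v_i$ is even and $i<k$, add $v_iv_{i+1}$ to $F$.

Suppose that a symmetric arc $zv_k\in\hat M$ enters from outside the sequence. Then $z$ is labeled by maximality, and is not even by (I1), so $z\in O$. If $v_k$ is odd, label $z$ even and call Promote$(z)$.

The search uses these procedures in two operations. To **release** a pending arc, label its tail even and call Extend or Promote, as appropriate. The other operation is to insert an arc. An arc is *admissible* if it joins distinct current vertices, its tail is even, and its head is not odd.

**Insert$(e)$**, for an admissible arc $e=uv$:

**Case 1:** $v$ is unlabeled. Add $e$ to $F$, label $v$ odd, and call Extend$(v)$.

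**Case 2:** $v\in E$, and either $u$ is double or $e$ is not symmetric. Add $e$ to $F$, label $v$ odd, and call Promote$(v)$.

**Case 3:** $u,v\in E$, the arc $e$ is symmetric, and the two stems meet. On any stem, a vertex of $O$ is preceded by its digon partner. Hence the first common vertex $b$ is in $E$, and the stems coincide from there on. Their parts up to $b$, together with $e$, form an odd cycle $C$ when suitably directed. Shrink $C$ and give the pseudo-vertex the label even only.

**Case 4:** $u,v\in E$, the arc $e$ is symmetric, and the stems are disjoint. Replacing $e$ by $\bar e$ if necessary, arrange that

$$\text{the stem of } v \text{ is disjoint from } \operatorname{Anc}(u). \tag{3.1}$$

Add $e$ to $F$, label $v$ odd, and call Promote$(v)$. If $u$ is still single, add $\bar e$ to $F$, label $u$ odd, and call Promote$(u)$.

One of the two orientations satisfies (3.1). Otherwise each stem would reach the other in $J$. Their tops would then reach each other, whereas disjoint stems share no strong component.

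**Proposition 3.3.** *Releases and insertions preserve (I1)–(I4).*

*Proof.* Except in Case 3, every new label is attached as a leaf to the tree, so (I1) is preserved there.

**(Promotion)** Consider Promote$(v)$ in Case 2 or in a release, and put $Y=\operatorname{Anc}(v)$. Exactly the vertices of $Y$ become double. By (I2), an old symmetric arc of $H$ with head in $Y$ has its tail in $Y$ or at a previously double vertex. No such arc goes from $Y$ to a previously double vertex. Each arc added by Promote reverses an arc of $J$ within $Y$. The arc that triggered the call is not symmetric or starts at a previously double vertex.

These facts give (I2). They also show that a new odd cycle on the double vertices would lie within $Y$. All symmetric arcs of $H$ there join the former sets $E$ and $O$, so (I4) holds. Since $J$ only loses vertices, (I3) holds.

**(Extension)** First suppose that a symmetric arc of $\hat M$ enters $v_k$ from within the sequence. Then the sequence is a symmetric cycle of $M$, and hence a digon. A released arc is not symmetric, so $v_1$ is odd and $v_2$ is even. Neither arc of the digon is pending.

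In general, the only symmetric arc that can become pending is $zv_k$, and the call to Promote$(z)$ resolves it. By the old condition (I2), no symmetric arc of $H$ goes from the sequence to a previously labeled vertex. Thus $\operatorname{Anc}(z)$ avoids the sequence, and the preceding argument applies to that call.

By maximality, every symmetric arc of $H$ entering the sequence has a labeled tail. Hence (I2) holds. A new cycle of $J$ must lie within the sequence, where the only symmetric cycles are digons. Hence (I3) holds.

**(Case 3)** For each vertex of $V(C)-b$, all entering arcs of $H$ have their tails in $V(C)$. The only arc of $H$ entering $b$ belongs to $\hat M$. It comes from outside $C$: its tail is not even, and each odd vertex of $C$ sends its $\hat M$-arc to its digon partner, which is not $b$. Thus $\hat M$ has $|C|-1$ arcs within $V(C)$, one entering it, and one leaving it.

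The labels on $V(C)$ form a path in the tree of (I1), and each odd label on this path has both of its tree neighbors on the path. Contracting the path to one even label therefore preserves (I1). All vertices involved are single, and the arcs of $H$ crossing the boundary of $V(C)$ meet it at even vertices. Hence (I2) and (I4) are preserved.

A cycle of the new $J$ through the pseudo-vertex enters at $b$. Since $b$ reached all of $V(C)$ within the old $J$, this cycle lifts to a cycle of the old $J$. It is therefore a digon, which proves (I3).

**(Case 4)** Put $Y_1=\operatorname{Anc}(v)$, $Y_2=\operatorname{Anc}(u)\setminus Y_1$, and $Y=Y_1\cup Y_2$, all in the old $J$. The two calls promote $Y_1$ and $Y_2$. Conditions (I2) and (I3) follow as for a single promotion. Again a new odd cycle would lie within $Y$. It would have to use $e$ or $\bar e$, because all other symmetric arcs of $H$ there join the former $E$ and $O$.

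Let $T$ be the stem of $v$. We claim that $\bar e$ is the only possible symmetric arc of $H$ from $T$ to $Y\setminus T$. An old arc cannot go from $T$ to $\operatorname{Anc}(u)$, by (3.1). An old arc from $T$ to $\operatorname{Anc}(v)\setminus T$ would lie in a strong component, since its head reaches the top of $T$. This is impossible, because $T$ is a union of strong components. Finally, an arc added by Promote with tail in $T$ reverses an arc of $J$ entering some $x_i\in T$. Its head belongs to $T$ by Definition 3.2. This proves the claim.

The arc $e$ enters $T$, so any symmetric cycle within $Y$ through $e$ also uses $\bar e$. If $\bar e$ was added, it goes from $Y_1$ to $Y_2$, and $e$ is the only symmetric arc of $H$ from $Y_2$ to $Y_1$. So any such cycle through $\bar e$ also uses $e$. In both cases the cycle is a digon, and (I4) holds. □

### 3.3 The search

Each vertex of $V$ inherits the labels of the current vertex containing it. Let $V^+$ and $V^-$ be the sets of even and odd vertices of $V$.

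The set $V^+$ only grows. A vertex leaves $V^-$ only in Case 3, and then both of its entering arcs in $H$ are symmetric. Hence $V^-\setminus I^-$ also only grows. We order $V^+$ and $V^-\setminus I^-$ by time of entry, breaking ties arbitrarily.

**Step 0 (Initialization):** Label $s$ even and set $F:=\emptyset$.

**Step 1 (Closing):** If $t$ is odd, stop. Otherwise apply the first applicable rule below and repeat Step 1. If none applies, the state is *closed*; go to Step 2.

- **(a)** Release a pending arc.
- **(b)** Choose $u\in V\setminus V^+$ not spanned by $I^+\setminus V^+$ in the first matroid. If $I^++u$ is independent, insert $su^\circ$. Otherwise insert $wu^\circ$, where $w$ is the first element of $V^+$ in $C^+(u)$.
- **(c)** Choose the first $v\in V^-\setminus I^-$ not spanned by $I^-\cap V^-$ in the second matroid. If $I^-+v$ is independent, insert $v^\bullet t$. Otherwise insert $v^\bullet w$ for some $w\in C^-(v)\setminus V^-$.

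**Step 2 (Insertion):** Receive an arbitrary admissible arc of $G$, insert it, and go to Step 1.

The arcs in (b) and (c) are admissible because no arc is pending when these rules are used.

**Proposition 3.4.** *If $t$ becomes odd, the search yields an independent even factor $M'$ with $|M'|=|M|+1$. For free matroids, $\partial^\pm M'\supseteq\partial^\pm M$.*

*Proof.* Let $P$ be the set of arcs on the tree path from $s$ to $t$. The set $\hat M\triangle P$ has at most one arc entering and one leaving each vertex. It is contained in $H$, so it is an even factor by Proposition 3.1. Expand the pseudo-vertices by Lemma 2.1, and let $M'$ be the part in $A$.

Before this restriction, every vertex of $V$ is both a head and a tail, every $u^\circ$ is a head, and every $v^\bullet$ is a tail. Hence $\partial^+M'$ arises from $I^+$ by replacing $w_i$ with $u_i$ for each used arc $w_iu_i^\circ\in F$, and then adding the vertex $u$ for which $su^\circ$ is used. Order the pairs by the entry of $w_i$ into $V^+$. Rule (b) gives $w_j\notin C^+(u_i)$ for $j<i$. By Lemma 2.2, the exchanges preserve independence and the span, so $u$ can be added.

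Likewise, order the used arcs $v_i^\bullet w_i\in F$ with $w_i\in V$ by the entry of $v_i$ into $V^-$. When $v_j^\bullet w_j$ was inserted, the circuit of every earlier $v_i$ lay in $V^-$, while $w_j$ did not. Thus $w_j\notin C^-(v_i)$ for $j>i$. Lemma 2.2 shows in the same way that $\partial^-M'$ is independent.

For free matroids there are no exchanges. □

Let $\mathcal K$ be the family of blossoms of the pseudo-vertices in $E$.

**Proposition 3.5.** *In a closed state, every independent even factor $N$ satisfies*

$$|\partial^+N\setminus V^+|+|\partial^-N\cap V^-|+\sum_{K\in\mathcal K}(|K|-1)\le |M|. \tag{3.2}$$

*If moreover no arc of $G$ is admissible, then $|M|=\nu$.*

*Proof.* Since (b) and (c) do not apply, the first two terms are at most $|I^+\setminus V^+|$ and $|I^-\cap V^-|$. It therefore suffices to prove equality in (3.2) for $N=M$.

By the analysis of Case 3 and induction, $M$ has $|K|-1$ arcs within each $K\in\mathcal K$. These arcs are counted by neither of the first two terms. Every other arc of $M$ has its tail in $V^+$ exactly when its head is in $V^-$, so it is counted once.

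If no arc is admissible, each arc of $N$ has its tail outside $V^+$, has its head in $V^-$, or lies within a member of $\mathcal K$. Then the left side of (3.2) is at least $|N|$. □

## 4 A Sampling Algorithm

It remains to find admissible arcs without scanning $A$ in every search. The algorithm proceeds in stages, each with a parameter $\sigma$. A member of $\mathcal K$ is *large* if it has more than $\sigma$ vertices, and *small* otherwise. Let $\tilde V^-$ be the union of $V^-$ and the large members.

In a closed state, define the *charge* of an arc $uv\in A$ by

$$\chi(uv)=[v\in\tilde V^-]-[u\in V^+]+[u,v\text{ lie in the same small member of }\mathcal K],$$

where brackets denote indicators. Charges lie in $\{-1,0,1\}$, and every arc of charge $-1$ is admissible.

**Lemma 4.1.** *In a closed state, a maximum independent even factor $N$ satisfies*

$$\sum_{e\in N}\chi(e)\le |M|-\nu+\frac n\sigma .$$

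*Proof.* Sum $1+\chi(e)$ over $N$. A small member $K$ contains at most $|K|-1$ arcs of $N$, and a large member contains at most $|K|$ heads. The sum thus exceeds the left side of (3.2) by at most the number of large members, which is at most $n/\sigma$. □

Let $\Lambda$ be the least power of two that is at least $n^6$. Each arc has a value $x_e\in\{1,2,4,\dots,\Lambda\}$ and is *live* if $x_e<\Lambda$. The algorithm starts from any independent even factor $M$, with $\sigma=2$.

**Step A (New Stage):** Set $x_e:=1$ for all $e\in A$, and start a search for $M$.

**Step B (Sampling):** Whenever the search asks for an arc, draw live arcs with probabilities proportional to $|\chi(e)|/x_e$, as follows.

- If the drawn arc has charge $1$, double $x_e$ with probability $1/2$ and draw again.
- If it has charge $-1$, set $x_e:=\max\{1,x_e/2\}$ and give it to the search.

Whenever $t$ becomes odd, augment $M$ and start a new search. End the stage after $\lceil2n/\sigma\rceil$ augmentations, or when no live arc has nonzero charge.

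**Step C (Next Stage):** If $\sigma\le n$, double $\sigma$ and go to Step A.

**Step D (Verification):** Run searches that find admissible arcs by scanning $A$. Augment until a search reaches a closed state with no admissible arc of $G$.

By Proposition 3.5, Step D makes the output optimal on every execution. We next show that it rarely has to augment.

During a search, each vertex moves only forward in the list

$$\text{unlabeled},\quad\text{odd only},\quad\text{even only},\quad\text{double}. \tag{4.1}$$

Each insertion of an arc of $G$ moves some vertex of $V$. A stage has at most $n$ searches, so it draws at most $R=3n^2$ arcs of negative charge.

**Proposition 4.2.** *If $\nu-|M|\le2n/\sigma$ at the start of a stage, then $\nu-|M|\le n/\sigma$ at its end with probability at least $1-3n^{-4}$.*

*Proof.* Fix a maximum independent even factor $N$. Let $r$ count the negative draws so far, and put

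$$Q=\sum_{e\in N}x_e+\frac{R-r}{2}\ \ge 0 .$$

Initially $Q\le3n^2$. Stop observing the process when $\nu-|M|\le n/\sigma$, when an arc of $N$ ceases to be live, or when the stage ends.

Consider a draw before that time, and let $Z$ be the sum of $|\chi(e)|/x_e$ over the live arcs. If we ignore the lower bound of $1$, the expected change of $x_e$ is $\chi(e)/(2Z)$ for each $e\in N$. The sum of these changes is negative by Lemma 4.1. Enforcing the lower bound adds at most $1/2$, and only in a negative draw, where the second term of $Q$ decreases by $1/2$.

Thus the stopped process $Q$ is a nonnegative supermartingale. It reaches $\Lambda$ with probability at most $3n^2/\Lambda\le3n^{-4}$. Outside this event, all arcs of $N$ stay live as long as $\nu-|M|>n/\sigma$, and Lemma 4.1 provides a live arc of negative charge. So the stage cannot end too early for lack of arcs. If it ends by the augmentation limit, then $|M|=\nu$. □

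## 5 Complexity Analysis

We use a RAM with words of $\mathrm O(\log n)$ bits. Rank queries are counted separately. Each query is specified by a constant number of segments of maintained lists, and reading those segments is part of the oracle call.

**Lemma 5.1.** *Apart from supplying the arcs in Step 2, a search and its augmentation take $\tilde{\mathrm O}(n)$ time and $\mathrm O(n\log n)$ rank queries. A search in Step D takes $\tilde{\mathrm O}(n+m)$ time.*

*Proof.* There are $\mathrm O(n)$ insertions and releases by (4.1). Maintain the current vertices by a union-find structure, and store the at most two arcs of $H$ entering each of them. Then Extend and Promote take a constant number of operations per label given.

To distinguish Cases 3 and 4, advance along the two stems alternately. If they meet, this takes $\mathrm O(|C|)$ steps, and shrinking removes $|C|-1$ current vertices. Otherwise all visited vertices become double. So do all vertices of $\operatorname{Anc}(u)\cup\operatorname{Anc}(v)$, which pays for testing (3.1). For expansion, number the vertices so that every blossom is an interval. Each cycle can then be expanded in time proportional to its length.

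Rules (b) and (c) use binary search, as in [3]. An element not spanned by a set is found by adding prefixes of the list of candidates to that set. In (b), the vertex $w$ ends the shortest prefix of $I^+\cap V^+$ whose removal from $I^+$ leaves $u$ unspanned. In (c), take the last element of the shortest prefix of $I^-\setminus V^-$ that spans $v$ together with $I^-\cap V^-$. Each application needs $\mathrm O(\log n)$ queries, and the lists change $\mathrm O(n)$ times.

An arc can become admissible only when its tail becomes even or its head ceases to be odd. Each event happens at most once per original vertex. Step D therefore examines each arc at most twice per search. □

For Step B, we use a dynamic expander decomposition, which builds on the work of Saranurak and Wang [13]. An undirected graph is a *$\phi$-expander* if every vertex set $S$ has at least $\phi\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}$ boundary edges. Here $\operatorname{vol}$ is the sum of degrees.

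**Theorem 5.2** (Bernstein et al. [2]). *For some $\phi=1/\log^{\mathrm O(1)}n$, there is a randomized data structure that explicitly maintains a partition of the edges of an $n$-vertex graph into $\phi$-expanders, with each vertex in $\mathrm O(\log n)$ of them. Starting from the empty graph, it supports polynomially many edge insertions and deletions in $\tilde{\mathrm O}(1)$ amortized time. These guarantees hold with high probability against an adaptive adversary.*

**Proposition 5.3.** *Apart from rank queries, a stage takes $\tilde{\mathrm O}(n^2)$ time with probability $1-\mathrm O(n^{-4})$.*

*Proof.* **(Reduction to a cut)** Maintain a bipartite graph $B$ on two copies of $V$, with an edge $u^+v^-$ for each live arc $uv$. Whenever a blossom of size at most $\sigma$ is formed, remove the edges that newly lie within it. Restore them at the end of the search. With an adjacency matrix, this requires examining $\mathrm O(n\sigma)$ pairs per search, and hence $\mathrm O(n^2)$ pairs per stage.

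A removed edge has charge zero for the rest of the search, since its ends stay in one pseudo-vertex. A remaining edge has nonzero charge exactly when it crosses the cut

$$S=\{u^+:u\in V^+\}\cup\{v^-:v\in\tilde V^-\}.$$

By (4.1), and since blossoms only grow, each vertex of $B$ changes sides $\mathrm O(1)$ times per search.

**(Drawing an arc)** Apply Theorem 5.2 separately to the edges with each of the $\mathrm O(\log n)$ values of $x$. For an expander $P$, let $x_P$ be this value, and let $a_P$ be the smaller volume of its two sides with respect to $S$. Choose $P$ with probability proportional to $a_P/x_P$. Then choose a uniformly random edge end on its smaller side. Accept the edge if it crosses the cut, and otherwise repeat.

A crossing edge has exactly one end on that side. Hence the accepted edge has exactly the required distribution. Each trial succeeds with probability at least $\phi$, and there is no crossing edge precisely when all $a_P$ vanish. Balanced search trees support a trial, a change of side, or a change in the decomposition in $\tilde{\mathrm O}(1)$ time.

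**(Number of draws)** There are at most $R$ halvings, and therefore at most $m\log_2\Lambda+R=\mathrm O(n^2\log n)$ doublings. Conditional on the past, each trial produces a doubling or a negative draw with probability at least $\phi/2$. A Chernoff bound gives $\tilde{\mathrm O}(n^2)$ trials with the stated probability.

Finally, the searches themselves take $\tilde{\mathrm O}(n^2)$ time by Lemma 5.1. □

**Theorem 5.4.** *Given an odd-cycle-symmetric digraph and two matroid rank oracles, a maximum independent even factor can be found with $\mathrm O(n^2\log n)$ rank queries and $\tilde{\mathrm O}(n^2)$ additional expected time. The output is always optimal.*

*Proof.* Abandon any stage that exceeds the time bound of Proposition 5.3, keeping the current $M$. There are $\mathrm O(\log n)$ stages. The hypothesis of Proposition 4.2 holds for $\sigma=2$, and the last stage has $\sigma>n$. Thus $M$ is maximum before Step D with probability $1-\mathrm O(n^{-4}\log n)$.

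In that event, Step D performs one search. Otherwise it performs at most $n+1$ searches, in $\tilde{\mathrm O}(n^3)$ time. This proves the expected time bound. Every execution has $\mathrm O(n)$ searches in total, which gives the query bound. □

For free matroids, a rank query only adds the lengths of list segments. Moreover, an even factor of a symmetric digraph splits into two matchings of the underlying graph, and each matching gives an even factor of twice its size. We obtain the following.

**Corollary 5.5.** *A maximum even factor in an odd-cycle-symmetric digraph can be found in $\tilde{\mathrm O}(n^2)$ expected time. The same holds for a maximum path-matching without matroid constraints, and for a maximum matching in an undirected graph.*

## 6 Integer Weights

In this section the matroids are free. Let $w\in\mathbb Z^A$ satisfy $w(C)=w(\bar C)$ for every odd cycle $C$, and let $W\ge1$ be an integer upper bound on the weights.

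The dual program of [9, 15] has nonnegative variables $\pi_v^+$ and $\pi_v^-$ for vertices, and $y_U$ for odd vertex sets. It minimizes

$$\sum_{v\in V}(\pi_v^++\pi_v^-)+\sum_U(|U|-1)y_U \tag{6.1}$$

subject to

$$c_{uv}:=\pi_u^++\pi_v^-+\sum_{U\ni u,v}y_U-w_{uv}\ge0\qquad(uv\in A).$$

Every feasible value bounds the weight of every even factor from above. Call $e$ *tight* if $c_e=0$. As observed in [15], the tight arcs form an odd-cycle-symmetric digraph, because $c(C)=c(\bar C)$ for odd cycles.

**Theorem 6.1.** *For an odd-cycle-symmetric weighted digraph with integer weights at most $W$, a maximum weight even factor and an integral optimal dual solution can be found in $\tilde{\mathrm O}(Wn^2)$ expected time.*

*Proof.* We maintain an integer $\lambda$, an integral feasible dual solution, and a digraph $G'$ obtained from the tight arcs by shrinking odd cycles. The vector $y$ is supported on the blossoms and is positive on the outermost ones. We also maintain an even factor $M$ of $G'$ with the following properties.

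1. All $\pi_v^+$ are at least $\lambda$. Each vertex of $G'$ outside $\partial^+M$ contains a vertex $v$ with $\pi_v^+=\lambda$.
2. Each vertex of $G'$ outside $\partial^-M$ contains a vertex $v$ with $\pi_v^-=0$.

Start with $\lambda=W$, $\pi^+\equiv W$, $\pi^-=0$, $y=0$, and $M=\emptyset$. Repeat the following while $\lambda>0$.

**(Augmentation)** By Lemma 2.1, $G'$ is odd-cycle-symmetric. Keep one representative of each class of parallel arcs, preferring arcs of $M$, and run the algorithm of Section 4 from $M$. The sets $\partial^\pm M$ only grow, so both properties persist. Keep the shrinkings and labels of the last search. In that search, all vertices outside $\partial^+M$ are even, no vertex outside $\partial^-M$ is odd, and no tight arc is admissible.

**(Dual Change)** Decrease $\lambda$ by one. Decrease $\pi^+$ by one on the original vertices that inherit the even label, and increase $\pi^-$ by one on those that inherit the odd label. For each outermost blossom $U$, add $[U\text{ is even}]-[U\text{ is odd}]$ to $y_U$.

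A blossom that is odd only was already a vertex of $G'$, so its variable was positive. Reduced costs within an outermost blossom do not change. For any other arc, the reduced cost falls only if its tail is even and its head is not odd. Such an arc was not tight, so integrality preserves feasibility. The arcs of $M$ stay tight, and both properties persist.

**(Expansion)** Repeatedly expand outermost blossoms with $y_U=0$ by Lemma 2.1. Whenever $a$ or $b$ is free, choose it to preserve the two properties. Then recompute $G'$.

Each round takes $\tilde{\mathrm O}(n^2)$ expected time. When $\lambda=0$, expand all blossoms in the same manner. The resulting even factor uses only tight arcs and has $|U|-1$ arcs within every $U$ with $y_U>0$. Every vertex with $\pi_v^+>0$ is a tail, and every vertex with $\pi_v^->0$ is a head. Its weight therefore equals (6.1), and both solutions are optimal. □

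## 6.1 Remark on the dual solution

The support of $y$ consists of blossoms, so the optimal dual solution of Theorem 6.1 has laminar support, as in [9, 15].

## 7 Concluding Remarks

We have shown that a maximum even factor in a dense odd-cycle-symmetric digraph can be found in nearly linear expected time. The same holds with matroid constraints, apart from the cost of the rank queries. The structural reason is Proposition 3.1: the alternating tree can be grown so that every path in it is a valid exchange.

Two questions remain open. For sparse digraphs, our bound does not reach the almost-linear time now known for matching [11]. For weighted digraphs, it depends linearly on $W$, and we do not know whether $\tilde{\mathrm O}(n^2\log W)$ time is possible.
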